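# Minimax Optimistic Rates for Multi-Task Representation Learning under Every Transfer Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess transfer risk of Multi-Task Representation Learning (MTRL) with smooth non-negative losses, up to logarithmic factors in the class complexities. The result covers every profile of task noise levels and every monotone relation between source and target excess risks. One procedure attains the rate without knowing either. Under this procedure, each task obtains its own optimistic rate and pays only for its predictor class and a share of the representation class. The rate can be polynomially smaller than that of Watkins et al. (2023), even under their task diversity condition. We also sharpen their bound for two-stage empirical risk minimization, and show that this algorithm cannot attain the general rate.

## 1 Introduction

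In MTRL, a learner receives $n$ samples from each of $t$ source tasks and $m$ samples from a target task. It selects a shared representation from a class $\mathcal H$, source predictors (*heads*) from a class $\mathcal F$, and a target head from a class $\mathcal F_0$. Tripuraneni et al. [2020] analyzed two-stage empirical risk minimization (ERM) in this model under $(\nu,\varepsilon)$-task diversity. For smooth non-negative losses, Watkins et al. [2023, Theorems 1 and 2] bound the excess transfer risk of ERM by

$$
\tilde O\!\left(\sqrt{\frac{L_0^*C(\mathcal F_0)}{m}}+\frac{C(\mathcal F_0)}m+\frac1\nu\left(\sqrt{\bar L^*\,\frac{C(\mathcal H)+tC(\mathcal F)}{nt}}+\frac{C(\mathcal H)+tC(\mathcal F)}{nt}\right)\right)+\varepsilon. \tag{1}
$$

Here $L_j^*$ is the optimal risk of task $j$, the target is task $0$, $\bar L^*$ is the average of $L_j^*$ over the sources, and $C(\cdot)$ is a rescaled squared Gaussian width. The source complexities carry a hidden factor $\log^4(nt)$.

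Bound (1) sees the sources only through averages. A few noisy tasks therefore slow down the rate charged to all $t$ heads. Uninformative tasks shrink $\nu$ and can make the bound vacuous. The bound also comes without a matching lower bound.

We replace the average guarantee by a guarantee for each task. With high probability, there are shares $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$ such that our procedure satisfies

$$
\text{excess risk on task } j=\tilde O\!\left(\sqrt{L_j^*\,\frac{C(\mathcal F)+\lambda_jC(\mathcal H)}{n}}+\frac{C(\mathcal F)+\lambda_jC(\mathcal H)}{n}\right)\quad\text{for all } j\in[t]. \tag{2}
$$

(For this display, the loss is at most $1$ and $C(\mathcal F)\ge1$.) Our contributions are as follows.

1. We prove (2) and deduce a transfer bound for every monotone *transfer modulus*. Task diversity is one such modulus. See Theorems 1 and 3.
2. We prove a lower bound against all learners that matches up to logarithms, for every modulus and noise profile. See Theorem 2.
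3. For two-stage ERM, we replace $\sqrt{\bar L^*}$ in the head term of (1) by the smaller quantity $\frac1t\sum_j\sqrt{L_j^*}$. We also replace $\log^4(nt)$ by $\log^2(nt)$ and drop the bound on the predictions. See Theorem 4.
4. We show that ERM can have constant excess risk where our procedure has a fast rate. See Proposition 1.

### 1.1 Our techniques

**One budget for all tasks.** We show that the large deviations of the square roots of the empirical task risks have a total squared size of order $C(\mathcal H)/n$, up to logarithms. A tournament between representations turns this into (2). Selection by pairwise comparison goes back to Le Cam and Birgé; see also Lugosi and Mendelson [2020].

**Chaining without a chain rule.** The Gaussian chain rule costs a logarithm, and so does localization. We avoid paying both by chaining only once, using entropy bounds that survive composition with no logarithmic loss. The decomposition into level sets follows work on restricted isometries [Bourgain, 2014, Haviv and Regev, 2016]. The use of the minimax theorem with a majority vote comes from boosting and sample compression [Freund, 1995, Moran and Yehudayoff, 2016]. We symmetrize with an offset as in Liang et al. [2015].

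**Hiding a representation in a code.** Cosets of Gilbert–Varshamov codes give representations that have different source risks but generate identically distributed source data.

### 1.2 Related work

The closest work is Watkins et al. [2023], which builds on Baxter [2000], Maurer et al. [2016] and Tripuraneni et al. [2020]. Optimistic rates for smooth losses are due to Srebro et al. [2010], and were extended to multiple outputs by Reeve and Kabán [2020]. Sharper rates are known for linear heads [Zhang et al., 2024] and shared subspaces [Niu et al., 2024, Cai et al., 2026]. Those results use linear structure that general heads lack.

Our modulus is a multi-source version of the weak modulus of Hanneke and Kpotufe [2024]. They obtain adaptive minimax rates through confidence sets, for one source and no heads. Chen et al. [2022] learn weights for the source tasks. Their guarantee is not optimistic and assumes that the weights are within a constant ratio of each other. Hanneke and Kpotufe [2022] and Hanneke and Xu [2026] prove limits on adaptation to unknown task relevance, which we discuss in Section 5.

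**Notation.** The letter $c$ denotes an absolute constant, at least $1$, that may change between occurrences. We write $x_+=\max\{x,0\}$ and $\Lambda_M=\log(eM)$. Squares, minima and positive parts of vectors are taken coordinatewise.

## 2 Problem setup and preliminaries

Task $j\in\{0,\dots,t\}$ is a distribution $P_j$ on $\mathcal X\times\mathcal Y$. All samples are independent, $m\ge2$, and $N=nt+m$. Representations map $\mathcal X$ to $\mathbb R^k$, and heads map $\mathbb R^k$ to $\mathbb R$. Put $\mathcal F_j=\mathcal F$ for $j\ge1$, and define

$$
R_j(f,h)=\mathbb E_{P_j}\ell(f(h(x)),y),\quad R_j(h)=\min_{f\in\mathcal F_j}R_j(f,h),\quad L_j^*=\min_{h\in\mathcal H}R_j(h),\quad \mathcal E_j(h)=R_j(h)-L_j^*.
$$

Empirical risks are denoted by $\hat R_j$. We take minima to be attained and suprema to be measurable.

**Assumption 1.**

- **A:** Each $\ell(\cdot,y)$ is non-negative on $\mathbb R$ and has an $H$-Lipschitz derivative. All predictors in the classes have loss at most $b$.
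- **B:** All heads are $L$-Lipschitz in the Euclidean norm.
- **C:** Some $h^*\in\mathcal H$ has $\mathcal E_j(h^*)=0$ for every $j$.

Watkins et al. also assume that $P_j(x,y)=P_x(x)P_{y|x}(y\mid f_j^*(h^*(x)))$, where $f_j^*$ is an optimal head. We call this the *common-kernel model*. Our upper bounds do not need it, and our lower bounds hold within it.

**Definition 1** (Transfer modulus). *A coordinatewise nondecreasing function $\omega:[0,\infty)^t\to[0,\infty]$ is a transfer modulus if $\mathcal E_0(h)\le\omega(\mathcal E_1(h),\dots,\mathcal E_t(h))$ for all $h\in\mathcal H$.*

Every problem has a smallest modulus, namely $\omega(e)=\sup\{\mathcal E_0(h):\mathcal E_j(h)\le e_j\ \forall j\in[t]\}$. The tasks are $(\nu,\varepsilon)$-diverse exactly when $e\mapsto\frac1{\nu t}\sum_je_j+\varepsilon$ is a modulus.

**Complexities.** The worst-case Gaussian width of a class $\mathcal Q$ is

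$$
\mathfrak G_M(\mathcal Q)=\sup_{z_1,\dots,z_M}\frac1M\,\mathbb E\sup_{q\in\mathcal Q}\sum_{i=1}^M\langle g_i,q(z_i)\rangle,
$$

where the $g_i$ are independent standard Gaussian vectors. For heads, the outer supremum may be restricted to tuples $(h(x_1),\dots,h(x_M))$ with $h\in\mathcal H$. Set

$$
C_M(\mathcal H)=HL^2M\,\mathfrak G_M^2(\mathcal H),\qquad C(\mathcal F)=Hn\,\mathfrak G_n^2(\mathcal F),\qquad C(\mathcal F_0)=Hm\,\mathfrak G_m^2(\mathcal F_0).
$$

**The rate.** For $j\ge1$, let

$$
\phi_j(x)=\min\Big\{b,\ \sqrt{L_j^*x/n}+x/n\Big\},
$$

and define $\phi_0$ in the same way with $m$ in place of $n$. These functions are nondecreasing, concave and subadditive. For $\kappa>0$, let

$$
\mathcal R_\omega^\kappa(A,B,B_0)=\kappa\phi_0(B_0)+\min\Big\{\kappa\phi_0(A),\ \sup_{\lambda\ge0,\ \|\lambda\|_1\le1}\omega\big(\kappa\phi_1(B+\lambda_1A),\dots,\kappa\phi_t(B+\lambda_tA)\big)\Big\}.
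$$

**The procedure.** The first stage uses all $n_j=n$ samples of each source, and $n_0=\lfloor m/2\rfloor$ target samples. With $c_0$ the absolute constant of Proposition 3, put

$$
\hat\rho_j(h)=\sqrt{n_j\min_{f\in\mathcal F_j}\hat R_j(f,h)},\qquad \tau_j=\sqrt{c_0\big(\Lambda_N^2C(\mathcal F_j)+b\Lambda_N\big)}.
$$

The *tournament* selects

$$
\hat h\in\arg\min_{h\in\mathcal H}\ \sup_{h'\in\mathcal H}\ \sum_{j=0}^t\big(\hat\rho_j(h)-\hat\rho_j(h')-2\tau_j\big)_+^2. \tag{3}
$$

For $j\ge1$, the head $\hat f_j$ minimizes $\hat R_j(\cdot,\hat h)$. The head $\hat f_0$ minimizes the empirical risk on the unused target samples, with $\hat h$ frozen. The procedure does not use $\omega$, the noise levels, the complexity of $\mathcal H$, or the confidence level.

## 3 Main Results

Fix $\delta\ge1$. In Theorems 1 and 3 and Corollary 1, let

$$
A=\Lambda_N^2C_N(\mathcal H)+b\delta,\qquad B=\Lambda_N^2C(\mathcal F)+b\Lambda_N,\qquad B_0=\Lambda_N^2C(\mathcal F_0)+b\Lambda_N+b\delta.
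$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-2e^{-\delta}$, the tournament satisfies*

$$
R_0(\hat f_0,\hat h)-L_0^*\le2\,\mathcal R^{c}_\omega(A,B,B_0)
$$

*simultaneously for all transfer moduli $\omega$.*

For linear moduli the bound takes an explicit form.

**Corollary 1.** *On the same event, for all $\alpha\in[0,\infty)^t$ and $\varepsilon\ge0$ such that $\mathcal E_0\le\sum_j\alpha_j\mathcal E_j+\varepsilon$ on $\mathcal H$,*

$$
R_0(\hat f_0,\hat h)-L_0^*\le c\left(\phi_0(B_0)+\sum_{j=1}^t\alpha_j\phi_j(B)+\sqrt{\frac An\sum_{j=1}^t\alpha_j^2L_j^*}+\frac{\|\alpha\|_\infty A}{n}\right)+2\varepsilon.
$$

Taking $\alpha_j=1/(\nu t)$ gives a bound of the form (1), with $\frac1t\sum_j\sqrt{L_j^*}$ in the head term. The next two examples compare the source terms of the two bounds. They take $b=1$ and $C(\mathcal F)\asymp1$, and ignore logarithms.

**A few noisy tasks.** Let $\nu=1$ and $t\ge A\sqrt n$. Suppose a fraction $n^{-1/2}$ of the sources have $L_j^*\asymp1$ and the rest are realizable. Then (1) gives $n^{-3/4}$, while Corollary 1 gives $n^{-1}$.

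**Unbalanced clusters.** Suppose the sources have equal noise and form unknown clusters, the smallest of size $t_0$. Suppose the target needs a feature from each cluster, in the sense that $\omega(e)$ is the largest cluster average of $e$. This guarantees only $\nu=t_0/t$, and the head term of (1) is then of order at least $(t/t_0)\phi_1(B)$. By concavity, Theorem 1 gives $\phi_1(B+A/t_0)$.

The rate of Theorem 1 is optimal for each modulus and each noise profile.

**Theorem 2.** *Let $\ell(z,y)=\sin^2(z-y)$, so that $H=2$ and $b=1$. Fix $n,t,m$, numbers $A,B,B_0\ge1$, levels $L_0,\dots,L_t\in[0,1/4]$, and a nondecreasing $\omega$. There are finite classes with $2$-Lipschitz heads and*

$$
C_N(\mathcal H)\le cA,\qquad C(\mathcal F)\le cB,\qquad C(\mathcal F_0)\le cB_0,
$$

*and a finite family of problems in the common-kernel model, with the following properties. Each problem satisfies Assumption 1, has $L_j^*\le L_j$ for all $j$, and has $\omega$ as a transfer modulus. Every learner, even one that outputs an arbitrary randomized predictor, has expected excess target risk at least*

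$$
c^{-1}\,\mathcal R_\omega^{1/c}\big(A/\Lambda_n,\,B,\,B_0\big)
$$

*on some problem in the family. Here $\phi_j$ is computed with $L_j$ in place of $L_j^*$.*

With $\delta=\Lambda_N$, Theorem 1 also gives a bound in expectation, because the failure event contributes at most $b/N$. The two theorems then differ only by constants and by logarithmic factors in $A$, $B$ and $B_0$. In particular, for general heads the term $\phi_j(B)$ remains necessary however large $t$ is.

### 3.1 Multi-Task Learning

Theorem 1 rests on the precise form of (2).

**Theorem 3.** *Under Assumption 1, with probability at least $1-e^{-\delta}$, there are sample-dependent $\lambda_1,\dots,\lambda_t\ge0$ with $\sum_j\lambda_j\le1$ such that the tournament satisfies*

$$
R_j(\hat f_j,\hat h)-L_j^*\le c\,\phi_j(B+\lambda_jA)\quad\text{for all }j\in[t],\qquad\text{and}\qquad\mathcal E_0(\hat h)\le c\,\phi_0(B_0+A).
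$$

### 3.2 Two-stage ERM

Two-stage ERM minimizes $\sum_{j\ge1}\hat R_j(f_j,h)$. It then freezes $\hat h$ and fits $\hat f_0$ on all $m$ target samples. Let

$$
A'=\Lambda_{nt}^2C_{nt}(\mathcal H)+b\delta,\qquad B'=\Lambda_{nt}^2C(\mathcal F),\qquad B_0'=\Lambda_m^2C(\mathcal F_0)+b\delta,
$$

$$
\Psi=\sqrt{\frac{\bar L^*A'}{nt}}+\frac{A'}{nt}+\Big(\frac1t\sum_{j=1}^t\sqrt{L_j^*}\Big)\sqrt{\frac{B'}n}+\frac{B'}n.
$$

**Theorem 4.** *Let Assumption 1 hold, except that target heads need not be Lipschitz. With probability at least $1-e^{-\delta}$, two-stage ERM satisfies*

$$
\frac1t\sum_{j=1}^t\big(R_j(\hat f_j,\hat h)-L_j^*\big)\le c\Psi.
$$

*Under $(\nu,\varepsilon)$-diversity, with probability at least $1-2e^{-\delta}$,*

$$
R_0(\hat f_0,\hat h)-L_0^*\le c\,\phi_0(B_0')+c\Psi/\nu+2\varepsilon.
$$

No analysis of ERM can reach Theorem 1.

**Proposition 1.** *For $t\ge4n+1$, there is a problem in the common-kernel model on which two-stage ERM has excess target risk $1$ with probability at least $3/32$, while the bound of Theorem 1 is at most $c(\Lambda_N^2+\delta)(1/n+1/m)$.*

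## 4 Proof Techniques

Complete proofs are in Appendices A and B.

**Proof sketch for Theorems 1, 3 and 4.** The square roots of the losses on a set $J$ of tasks have entropy at most $W/\epsilon^2$ under every reweighting of the sample, where $W\approx C(\mathcal H)+|J|C(\mathcal F)$. From this we build a small family of approximate upper envelopes. Each envelope defines a reweighting under which an approximation of the square roots also approximates the losses.

Chaining then gives a deviation inequality with one free weight per task. Deterministic weights tuned to the noise levels yield Theorem 4. A union bound over all weights yields the budget inequality (Proposition 3), and Theorems 3 and 1 follow from it.

**Proof sketch for Theorem 2.** Each representation carries a type $s\in\{0,1\}^{D}$, with $D\approx A$, which determines the target function. Source labels are codewords from cosets indexed by $s$. The cosets are far apart, so a wrong type is penalized on every source. The codes have enough independence that the source data reveal nothing about $s$.

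## 5 Discussion

Hanneke and Kpotufe [2022] and Hanneke and Xu [2026] show that a learner cannot always match an oracle that knows which tasks are relevant. Their tasks share an entire hypothesis, so the oracle pays no per-task cost. Theorem 1 charges each task an extra complexity of $b\log(eN)$. When $C(\mathcal F)\gtrsim b$, Theorem 2 shows that a learner who knows $\omega$ must pay a comparable amount in the worst case. Adaptation then costs only logarithmic factors.

Our optimality claim concerns the worst case over smooth losses and over classes with given complexities, each at least of order $b$. Particular losses or classes can allow faster rates. When $C(\mathcal F)\ll b$, Theorem 4 can be better than Corollary 1.

## 6 Conclusion

The cost of a shared representation acts as one budget divided among the tasks. This description gives the minimax optimistic transfer rate for every modulus, up to logarithms. The exact logarithmic factors remain open, as does an efficient implementation of (3).

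# Appendices

## A Technical Miscellanea

We use three standard facts [Wainwright, 2019]. Let $T\subset\mathbb R^M$ be finite, let $g$ be a standard Gaussian vector, and let $\sigma$ be a vector of independent uniform signs.

- *Sudakov minoration.* If the points of $T$ are pairwise more than $\epsilon$ apart, then $\epsilon\sqrt{\log|T|}\le c\,\mathbb E\max_{v\in T}\langle g,v\rangle$.
- *Finite class bound.* $\mathbb E\max_{v\in T}\langle g,v\rangle\le\sqrt{2\log|T|}\max_{v\in T}\|v\|_2$, and the same holds with $\sigma$ in place of $g$.
- *Hoeffding's inequality.* $\mathbb P(|\langle\sigma,v\rangle|>x\|v\|_2)\le2e^{-x^2/2}$.

For a non-negative vector $\mu$, write $\|v\|_\mu^2=\sum_i\mu_iv_i^2$ and $\mu(S)=\sum_{i\in S}\mu_i$.

**Definition 2.** *A set $U\subset[0,\sqrt b]^M$ is $W$-regular if, for every probability vector $q$ and every $\epsilon>0$, it contains an $\epsilon$-net for $\|\cdot\|_q$ of log-cardinality at most $W/\epsilon^2$.*

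Let $J$ be a set of tasks. Suppose task $j$ has $n_j$ sample points, where $n_j\le n$ for sources, $n_0\le m$, and $\sum_{j\in J}n_j\le M$. Put

$$
W_J=C_M(\mathcal H)+\sum_{j\in J}C(\mathcal F_j).
$$

**Lemma 1.** *Fix the sample points, and let $j(i)$ be the task of point $i$. The set of vectors $\big(\sqrt{\ell(f_{j(i)}(h(x_i)),y_i)}\big)_i$, over all $h\in\mathcal H$ and $f_j\in\mathcal F_j$, is $cW_J$-regular. If $\mathcal H$ is a singleton, the heads need not be Lipschitz.*

*Proof.* Smoothness gives $0\le\ell(z-\ell'(z)/H)\le\ell(z)-\ell'(z)^2/(2H)$. Hence $\sqrt\ell$ is $\sqrt{H/2}$-Lipschitz in the prediction.

Consider a class $\mathcal Q$ and a probability vector $q$ on at most $M'$ points. Repeat point $i$ exactly $\lceil M'q_i\rceil$ times, which gives at most $2M'$ points. The unnormalized Gaussian width is subadditive in the set of points, and by Jensen's inequality it does not decrease when points are added. On the repeated points it is therefore at most $2M'\mathfrak G_{M'}(\mathcal Q)$. Euclidean distances on these points are at least $\sqrt{M'}$ times the $L_2(q)$ distances. By Sudakov minoration, a maximal $\epsilon$-separated subset of $\mathcal Q$ in $L_2(q)$ has log-cardinality at most $cM'\mathfrak G_{M'}^2(\mathcal Q)/\epsilon^2$. Such a subset is an $\epsilon$-net.

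We compose these nets as in Tripuraneni et al. [2020]. Take an $\epsilon/(L\sqrt{2H})$-net of $\mathcal H$ in $L_2(q)$. For each of its elements $h'$, and each task $j$ of positive $q$-mass, take an $\epsilon/\sqrt{2H}$-net of $\mathcal F_j\circ h'$ under $q$ conditioned on that task. Every prediction vector is then approximated within $2\epsilon/\sqrt{2H}$, so every vector of root losses is approximated within $\epsilon$. The total log-cardinality is at most $cW_J/\epsilon^2$. ∎

## B Proofs of main results

### B.1 A chaining bound for squares

In this subsection, $U\subset[0,\sqrt b]^M$ is $W$-regular with $W>0$, $\mu$ is a non-negative vector, and $\Lambda=\Lambda_M$.

**Lemma 2.** *For each $\gamma>0$, there is a family $\mathcal B_\gamma$ of subsets of $[M]$ with $\log|\mathcal B_\gamma|\le cW\Lambda/\gamma^2$ and the following property. For every $u\in U$, there is a random $S\in\mathcal B_\gamma$ such that*

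$$
\mu(S)\le\mu\{i:u_i\ge\gamma/2\}\ \text{ always},\qquad\mathbb P(i\notin S)\le1/16\ \text{ whenever }u_i\ge\gamma.
$$

*Proof.* Apply regularity with a point mass and $\epsilon=\sqrt{2W}$. The net has one element, since $1/2<\log2$. Thus any two elements of $U$ differ by at most $3\sqrt W$ in each coordinate. If $\gamma\ge12\sqrt W$, fix $u^0\in U$. The single set $\{i:u_i^0\ge3\gamma/4\}$ then works for all $u$.

Now let $\gamma<12\sqrt W$. Put $\psi(x)=\min\{1,(2x/\gamma-1)_+\}$ and $d=\lceil c_1W/\gamma^2\rceil\le(c_1+144)W/\gamma^2$. Draw $i_1,\dots,i_d$ independently from a probability vector $p$. The function $\psi$ is $2/\gamma$-Lipschitz. Symmetrization, a net for the empirical measure, and the finite class bound give

$$
\mathbb E\sup_{v\in U}\Big(\frac1d\sum_{a=1}^d\psi(v_{i_a})-\sum_ip_i\psi(v_i)\Big)\le2\epsilon+2\sqrt{\frac{8W}{\gamma^2\epsilon^2d}}\le\frac1{16},
$$

for $\epsilon=1/64$ and a large absolute constant $c_1$. Recall that $\psi=1$ on $[\gamma,\infty)$ and $\psi=0$ below $\gamma/2$. Hence some tuple $Z\in(\operatorname{supp}p)^d$ satisfies

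$$
v\in U\text{ and }v\ge\gamma\text{ on }Z\quad\Longrightarrow\quad p\{i:v_i\ge\gamma/2\}\ge15/16. \tag{4}
$$

For each $Z\in[M]^d$, consider the vectors $v\in U$ with $v\ge\gamma$ on $Z$. If there are any, choose one that minimizes $\mu\{i:v_i\ge\gamma/2\}$, and call this level set $S_Z$. Let $\mathcal B_\gamma$ consist of the sets $S_Z$ and the empty set. Its size is at most $(eM)^d$.

Fix $u\in U$ and let $I=\{i:u_i\ge\gamma\}$. If $I$ is empty, take $S=\emptyset$. Otherwise, minimality gives $\mu(S_Z)\le\mu\{i:u_i\ge\gamma/2\}$ for all $Z\in I^d$. By (4), every distribution $p$ on $I$ has $p(S_Z)\ge15/16$ for some $Z\in I^d$. The minimax theorem for finite games gives a distribution on $I^d$ under which each $i\in I$ lies in $S_Z$ with probability at least $15/16$. ∎

**Lemma 3** (Envelopes). *For each $\theta>0$, there is a set $\mathcal A\subset[0,\infty)^M$ with $\log|\mathcal A|\le cW\Lambda/\theta^2$ such that every $u\in U$ has an $a\in\mathcal A$ with*

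$$
\|a\|_\mu\le7\|u\|_\mu,\qquad\sum_{i:\,u_i>a_i}\mu_iu_i^4\le\sum_i\mu_i\min\{u_i,\theta\}^4.
$$

*Proof.* Fix $u$. Consider the levels $\gamma_r=2^r\theta$, for integers $r\ge0$ with $\gamma_r\le\sqrt b$. At level $r$, draw $l_r=4(r+1)$ independent copies of the set in Lemma 2. Let $S_r$ contain the indices that lie in at least half of them. Define $a_i=\max\{2\gamma_r:i\in S_r\}$, where an empty maximum is $0$. Over all $u$, the possible vectors $a$ form a set of log-cardinality at most $\sum_rl_r\,cW\Lambda/\gamma_r^2\le cW\Lambda/\theta^2$.

Counting gives $\mu(S_r)\le2\mu\{i:u_i\ge\gamma_r/2\}$. So for every outcome,

$$
\|a\|_\mu^2\le\sum_r4\gamma_r^2\mu(S_r)\le8\sum_i\mu_i\sum_{r:\,\gamma_r\le2u_i}\gamma_r^2\le\frac{128}3\|u\|_\mu^2.
$$

If $\gamma_r\le u_i<2\gamma_r$, then

$$
\mathbb P(u_i>a_i)\le\mathbb P(i\notin S_r)\le2^{l_r}16^{-l_r/2}=16^{-(r+1)}\le(\theta/u_i)^4.
$$

For $u_i<\theta$, bound this probability by $1$. The second inequality of the lemma therefore holds in expectation, and hence for some outcome. ∎

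**Proposition 2.** *Fix $\eta\in\mathbb R^M$ and $\delta\ge1$. With probability at least $1-e^{-\delta}$ over the signs $\sigma$, all $u\in U$ satisfy*

$$
\Big|\sum_i\sigma_i\eta_iu_i^2\Big|\le c\big(\Lambda\sqrt W+\sqrt{b\delta}\big)\Big(\sum_i\eta_i^2u_i^2\Big)^{1/2}.
$$

For $W=0$, the set $U$ is a singleton and the same bound follows from Hoeffding's inequality.

*Proof.* Let $\mu_i=\eta_i^2$ and $X(v)=\sum_i\sigma_i\eta_iv_i$. Then $|X(v)|\le\sqrt M\|v\|_\mu$ and $\|u^2\|_\mu\le\sqrt b\|u\|_\mu$. This settles the case $\delta>M$. Otherwise, let $s_0=\lceil\log_2\delta\rceil$ and $s_1=\lceil\log_2M\rceil$.

*Approximation.* For $s_0\le s\le s_1$, apply Lemma 3 with $\theta_s^2=W\Lambda2^{-s}$. For each envelope $a$, take a $\sqrt{W2^{-s}}$-net of $U$ for the weights $q_i=\mu_ia_i^2/\|a\|_\mu^2$. If $\|a\|_\mu=0$, take any single point of $U$. Let $T_s$ be the set of all vectors $\min\{v,a\}^2$, with $a$ an envelope and $v$ in its net. Then $\log|T_s|\le c2^s$.

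Given $u$, choose its envelope $a$ and a nearest net point $v$, and put $p_s=\min\{v,a\}^2$. Coordinatewise,

$$
|u^2-p_s|\le u^2\mathbf 1\{u>a\}+2a|u-v|.
$$

Therefore $D_s=\|u^2-p_s\|_\mu$ satisfies

$$
D_s^2\le2\sum_i\mu_i\min\{u_i,\theta_s\}^4+392\,W2^{-s}\|u\|_\mu^2.
$$

Summing two geometric series gives

$$
\sum_s2^s\min\{u_i,\theta_s\}^4=W\Lambda\sum_s\min\{u_i^4/\theta_s^2,\ \theta_s^2\}\le4W\Lambda u_i^2.
$$

There are at most $c\Lambda$ values of $s$, so $\sum_s2^sD_s^2\le cW\Lambda\|u\|_\mu^2$. By Cauchy–Schwarz,

$$
\sum_{s=s_0}^{s_1}2^{s/2}D_s\le c\Lambda\sqrt W\,\|u\|_\mu. \tag{5}
$$

*Chaining.* Let $V_{s_0}=T_{s_0}$, and let $V_s$ be the difference set $T_s-T_{s-1}$ for $s>s_0$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\delta}$ we have $|X(v)|\le c2^{s/2}\|v\|_\mu$ for all $s$ and all $v\in V_s$. Write

$$
u^2=p_{s_0}+\sum_{s=s_0+1}^{s_1}(p_s-p_{s-1})+(u^2-p_{s_1}).
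$$

The last term contributes at most $\sqrt MD_{s_1}\le2^{s_1/2}D_{s_1}$. The triangle inequality now gives

$$
|X(u^2)|\le c\sqrt\delta\,\|u^2\|_\mu+c\sum_s2^{s/2}D_s,
$$

and (5) completes the proof. ∎

### B.2 Deviation inequalities

Here $R_j$ and $\hat R_j$ abbreviate $R_j(f_j,h)$ and $\hat R_j(f_j,h)$.

**Lemma 4.** *Let $J$, $M$ and $W_J$ be as in Appendix A. Fix $\eta\in\mathbb R^J$ and $\delta\ge1$. With probability at least $1-e^{-\delta}$, for all $h$ and all heads,*

$$
\sum_{j\in J}n_j\big[\eta_j(R_j-\hat R_j)-\eta_j^2(R_j+\hat R_j)\big]\le c\big(\Lambda_M^2W_J+b\delta\big).
$$

*Proof.* Let $Z$ be the supremum of the left side. Let $\ell_i$ be the loss at sample point $i$, and let $\ell_i'$ be the loss at an independent copy of that point. For $\beta>0$, Jensen's inequality and random swapping of the two copies give

$$
\mathbb Ee^{\beta Z}\le\mathbb E\exp\Big(\beta\sup\sum_i\big[\sigma_i\eta_{j(i)}(\ell_i'-\ell_i)-\eta_{j(i)}^2(\ell_i'+\ell_i)\big]\Big)\le\mathbb Ee^{2\beta Y},
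$$

where $Y=\sup\sum_i[\sigma_i\eta_{j(i)}\ell_i-\eta_{j(i)}^2\ell_i]$. The last step splits the supremum and uses Cauchy–Schwarz.

Condition on the sample, and apply Lemma 1, Proposition 2 and the inequality $ax-x^2\le a^2/4$. For an absolute constant $c_2$ and all $x\ge0$,

$$
\mathbb P\big(Y>c_2(\Lambda_M^2W_J+b+bx)\big)\le e^{-x}.
$$

With $\beta=1/(4c_2b)$, this gives $\mathbb Ee^{2\beta Y}\le4\exp(\Lambda_M^2W_J/(2b))$. Markov's inequality finishes the proof. ∎

**Proposition 3** (Budget inequality). *There is an absolute constant $c_0\ge1$ for which the following holds on the first-stage sample of the tournament. Let $d_j=\sqrt{n_j}\,\big|\sqrt{R_j}-\sqrt{\hat R_j}\big|$. With probability at least $1-e^{-\delta}$, for all $h$ and all heads,*

$$
\sum_{j:\,d_j>\tau_j}d_j^2\le c_0A.
$$

*Proof.* Let $\mathcal D=\{\pm2^{-r}:r\in\mathbb N,\ 1/(6\sqrt N)\le2^{-r}\le1/2\}$. Apply Lemma 4 with $M=N$ to every nonempty $J\subset\{0,\dots,t\}$ and every $\eta\in\mathcal D^J$. Use the confidence parameter $\delta+|J|\log(2(t+1)|\mathcal D|)$, which is at most $\delta+c|J|\Lambda_N$. The total failure probability is at most

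$$
e^{-\delta}\Big[\Big(1+\frac1{2(t+1)}\Big)^{t+1}-1\Big]\le e^{-\delta}.
$$

On the resulting event, fix $h$ and the heads, and let $J=\{j:d_j>\tau_j\}$. For $j\in J$, put $x_j=R_j-\hat R_j$, $s_j=R_j+\hat R_j$ and $\eta_j^*=x_j/(2s_j)$. We have $n_jx_j^2/s_j\ge d_j^2\ge b$ and $|x_j|\le s_j\le2b$. Hence $1/(3\sqrt N)\le|\eta_j^*|\le1/2$, and some $\eta_j\in\mathcal D$ has $\eta_j/\eta_j^*\in[1/2,1]$. For this choice,

$$
n_j(\eta_jx_j-\eta_j^2s_j)\ge\frac3{16}\cdot\frac{n_jx_j^2}{s_j}\ge\frac3{16}d_j^2.
$$

Thus, for an absolute constant $c_3\ge1$ that does not depend on $c_0$,

$$
\sum_{j\in J}d_j^2\le c_3A+c_3\sum_{j\in J}\big(\Lambda_N^2C(\mathcal F_j)+b\Lambda_N\big)\le c_3A+\frac{c_3}{c_0}\sum_{j\in J}d_j^2.
$$

Taking $c_0=2c_3$ proves the claim. ∎

### B.3 Two-stage ERM

*Proof of Theorem 4.* Interpret fractions with zero denominator as $+\infty$. Define

$$
\bar\eta=\min\Big\{\frac18,\sqrt{\frac{A'}{nt\bar L^*}}\Big\},\qquad\tilde\eta_j=\max\Big\{\bar\eta,\ \min\Big\{\frac18,\sqrt{\frac{B'}{nL_j^*}}\Big\}\Big\}.
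$$

Round each $\tilde\eta_j$ down to a number $\eta_j=2^r\bar\eta$ with $r\ge0$ an integer. Let $J_r$ be the set of sources with exponent $r$. These sets are deterministic.

Apply Lemma 4 with $M=nt$ to each nonempty $J_r$, once with constant weight $2^r\bar\eta$ and once with its negative. Use the confidence parameter $\delta+r+2$, so that the total failure probability is at most $e^{-\delta}$. Put $X_r=\sum_{j\in J_r}(R_j-\hat R_j)$. Since $\sum_{J_r}\hat R_j\le\sum_{J_r}R_j+|X_r|$ and $\eta_j\le1/8$, rearranging gives

$$
|X_r|\le3\sum_{j\in J_r}\eta_jR_j+c\,\frac{(r+3)A'+|J_r|B'}{n2^r\bar\eta}.
$$

Summing over $r$ shows that, for all $h$ and all heads,

$$
\Big|\sum_{j=1}^t(R_j-\hat R_j)\Big|\le3\sum_j\eta_jR_j+cQ,\qquad Q=\frac{A'}{n\bar\eta}+\sum_j\frac{B'}{n\eta_j}.
$$

Apply this to the empirical minimizer and to $h^*$ with its optimal heads. Let $E=\sum_j(R_j(\hat f_j,\hat h)-L_j^*)$. Every summand of $E$ is non-negative, so

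$$
E\le\tfrac38E+6\sum_j\eta_jL_j^*+2cQ.
$$

The choice of weights gives

$$
\sum_j\eta_jL_j^*\le\sqrt{\frac{t\bar L^*A'}n}+\sum_j\sqrt{\frac{L_j^*B'}n},\qquad Q\le\frac{8A'}n+\sqrt{\frac{t\bar L^*A'}n}+2\sum_j\Big(\frac{8B'}n+\sqrt{\frac{L_j^*B'}n}\Big).
$$

Hence $E/t\le c\Psi$.

For the target, suppose $\hat f_0$ is fitted on at least $m/2$ samples that are independent of $\hat h$. Condition on $\hat h$, and repeat the argument with the single task $0$ and $\mathcal H=\{\hat h\}$. With probability at least $1-e^{-\delta}$,

$$
R_0(\hat f_0,\hat h)\le R_0(\hat h)+c\Big(\sqrt{R_0(\hat h)B_0'/m}+B_0'/m\Big). \tag{6}
$$

Substitute $R_0(\hat h)=L_0^*+\mathcal E_0(\hat h)$, apply the AM–GM inequality, and recall that all risks are at most $b$. This gives

$$
R_0(\hat f_0,\hat h)-L_0^*\le2\mathcal E_0(\hat h)+c\,\phi_0(B_0'). \tag{7}
$$

Under task diversity, $\mathcal E_0(\hat h)\le E/(\nu t)+\varepsilon$, which completes the proof. ∎

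### B.4 The tournament

*Proof of Theorem 3.* Work on the event of Proposition 3. Let $K=c_0A$ and $\xi_j(h)=\sup_{f\in\mathcal F_j}(d_j(f,h)-\tau_j)_+$. The heads of different tasks can be chosen separately, so $\|\xi(h)\|_2\le\sqrt K$ for every $h$. Moreover,

$$
\Big|\hat\rho_j(h)-\sqrt{n_jR_j(h)}\Big|\le\tau_j+\xi_j(h).
$$

Assumption 1.C gives $R_j(h^*)\le R_j(h')$ for all $j$ and $h'$. Therefore

$$
\hat\rho_j(h^*)-\hat\rho_j(h')-2\tau_j\le\xi_j(h^*)+\xi_j(h').
$$

So the objective in (3) is at most $4K$ at $h^*$, and hence also at $\hat h$. Taking $h'=h^*$ in the objective of $\hat h$ shows that $\zeta=(\hat\rho(\hat h)-\hat\rho(h^*)-2\tau)_+$ has norm at most $2\sqrt K$.

Let $f_j$ minimize the first-stage empirical risk $\hat R_j(\cdot,\hat h)$, with $f_j=\hat f_j$ for $j\ge1$. Then

$$
\sqrt{n_jR_j(f_j,\hat h)}\le\hat\rho_j(\hat h)+\tau_j+\xi_j(\hat h)\le\sqrt{n_jL_j^*}+4\tau_j+w_j,
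$$

where $w=\zeta+\xi(\hat h)+\xi(h^*)$ has norm at most $4\sqrt K$. Put $\lambda_j=w_j^2/(16K)$, so that $\sum_{j=0}^t\lambda_j\le1$. We obtain

$$
\sqrt{R_j(f_j,\hat h)}\le\sqrt{L_j^*}+\frac{4\big(\tau_j+\sqrt{\lambda_jK}\big)}{\sqrt{n_j}}.
$$

Square this inequality and recall that excess risks are at most $b$. This proves the claim for $j\ge1$. For $j=0$, also use $n_0\ge m/3$, $\lambda_0\le1$ and $R_0(\hat h)\le R_0(f_0,\hat h)$. ∎

*Proof of Theorem 1 and Corollary 1.* By Theorem 3 and monotonicity, every modulus satisfies

$$
\mathcal E_0(\hat h)\le\omega\big(c\phi_1(B+\lambda_1A),\dots,c\phi_t(B+\lambda_tA)\big).
$$

Theorem 3 also gives $\mathcal E_0(\hat h)\le c\phi_0(B_0)+c\phi_0(A)$. Insert the smaller of these two bounds into (7), and note that $B_0'\le B_0$. This proves Theorem 1.

For the corollary, subadditivity and Cauchy–Schwarz give

$$
\sum_j\alpha_j\phi_j(B+\lambda_jA)\le\sum_j\alpha_j\phi_j(B)+\sqrt{\frac An\sum_j\alpha_j^2L_j^*}+\frac{\|\alpha\|_\infty A}n.\qquad∎
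$$

### B.5 Lower bounds

Throughout this subsection, $\ell(z,y)=\sin^2(z-y)$. We first recall a Gilbert–Varshamov construction.

**Lemma 5.** *For every integer $r\ge1$, the multiplicative group $\{\pm1\}^{30r}$ has a subgroup $K$ and $2^r$ cosets of $K$ such that:*

1. *any $r$ distinct coordinates of a uniform element of a coset are independent uniform signs;*
2. *words in different chosen cosets differ in more than $r$ coordinates.*

*Proof.* Work over $\mathbb F_2$. A Hamming ball of radius $r$ has at most $(30e)^r<2^{7r}$ points. In a uniform $10r\times30r$ matrix, a fixed nonempty set of columns sums to zero with probability $2^{-10r}$. So some such matrix has every $r$ columns linearly independent. Its row space $K$ satisfies the first property.

At most $2^{17r}$ words lie within distance $r$ of a given coset. Since $2^r2^{17r}<2^{30r}$, the cosets can be chosen greedily. ∎

The target task is the usual hard classification problem with small noise [Devroye and Lugosi, 1995]. Fix an integer $D\ge1$ and a number $0<\Delta\le\phi_0(D)/4$. Put $p=\Delta+2L_0\le3/4$ and $\beta=\Delta/p$. Let $\xi$ be uniform on $[0,1)$, and split $[0,p)$ into $D$ equal cells.

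For $s\in\{0,1\}^D$, let $\zeta_s$ equal $s_i\pi/2$ on cell $i$ and $\pi$ on $[p,1)$. If $\zeta_s(\xi)=\pi$, the label is $\pi$. Otherwise, the label is $\zeta_s(\xi)$ with probability $(1+\beta)/2$, and $\pi/2-\zeta_s(\xi)$ with the remaining probability.

**Lemma 6.** *Under parameter $s$, the function $\zeta_s$ is Bayes optimal with risk $L_0$, and every $\zeta_{s'}$ has excess risk at most $\Delta$. If $s$ is uniform, every randomized learner with $m$ samples has expected excess risk at least $\Delta/16$.*

*Proof.* On a cell, the conditional risk of a prediction $z$ is $(1-\beta)/2+\beta\sin^2(z-\zeta_s(\xi))$. This gives the first two claims.

The bound on $\Delta$ implies that $\Delta\le D/(2m)$ or $\Delta^2\le L_0D/(4m)$. In both cases, $p\beta^2=\Delta^2/(\Delta+2L_0)\le D/(2m)$.

Let $s$ and $s'$ differ only in bit $i$. The Hellinger affinity of one sample is

$$
1-\frac pD\big(1-\sqrt{1-\beta^2}\big)\ge1-\frac1{2m}.
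$$

The affinity of $m$ samples is thus at least $1/2$. The overlap $\int\min\{dP,dQ\}$ of two laws is at least half their squared affinity, so here it is at least $1/8$. For any predictor, the excess risks on cell $i$ under $s$ and $s'$ sum to $\Delta/D$. The average of the two expected excess risks on this cell is therefore at least $\Delta/(16D)$. Average over the other bits and sum over $i$. ∎

*Proof of Theorem 2.* A sum of two terms is at most twice the larger one. It therefore suffices to give one construction for each term of the rate.

**The target head.** Take $D=\lceil B_0\rceil$ and $\Delta=\phi_0(B_0)/4$. Let $\mathcal H$ contain one function, which outputs twice the index of the cell, with $[p,1)$ counted as cell $D+1$. Piecewise linear interpolation gives $2^D$ heads that realize the functions $\zeta_s$. They are $2$-Lipschitz and take values in $[0,\pi]$, so the finite class bound gives $C(\mathcal F_0)\le cB_0$.

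Let $\mathcal F$ contain only the constant $\pi$, and let all source labels equal $\pi$. Since $\mathcal E_0\equiv0$, every $\omega$ is a modulus. Lemma 6 gives the lower bound $\phi_0(B_0)/64$.

**Groups of tasks.** We turn to the second term. Fix shares $\lambda$, and put $D=\lceil A\rceil$ and $\tilde A=A/\Lambda_n$. Define

$$
a_j=B+\lambda_j\tilde A,\qquad\beta_j=\min\{1,\sqrt{a_j/n}\}\in[n^{-1/2},1].
$$

Partition the sources into the following groups.

- Group $*$ is $J_*=\{j:\lambda_j\tilde A\le B\}$. Set $\epsilon_*=\frac14\min\{1,\sqrt{B/n}\}$ and $r_*=\max\{n,D\}$.
- For $g=0,\dots,\lceil\frac12\log_2n\rceil$, group $J_g$ contains the remaining tasks with $2^{-g}\le\beta_j<2^{1-g}$. Set $\epsilon_g=2^{-g}/4$ and $r_g=\max\{n|J_g|,D\}$.

In every group, including $*$, each task $j\in J_g$ has $\beta_j/8\le\epsilon_g\le\beta_j/4$. Outside $J_*$ we have $a_j\le2\lambda_j\tilde A$, so

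$$
\sum_{g\ne*}\epsilon_g^2\,n|J_g|\le\tilde A. \tag{8}
$$

Lemma 5 with $r=r_g$ gives a subgroup $K_g$ and cosets $K_g^s$ indexed by $s\in\{0,1\}^D$. Fix a word $u^s\in K_*^s$ for each $s$. Use the target task above with

$$
\Delta=\min\big\{\phi_0(A)/4,\ \omega(\kappa\phi_1(a_1),\dots,\kappa\phi_t(a_t))\big\},
$$

where $\kappa>0$ is the absolute constant in (9) below. We may assume that $\Delta>0$.

**The classes.** For all tasks, the input $x$ consists of $\xi$ and one independent uniform sign $\chi_g$ per group. Put $i_g(x)=1+\lfloor30r_g\xi\rfloor$. Read a word $v$ of group $g$ as the function $v(x)=\chi_gv_{i_g(x)}$.

A representation *of type $s$* has the form

$$
h(x)=\big(i_*(x),\ \zeta_s(\xi),\ (\epsilon_gv_g(x))_g\big),\qquad v_*=u^s,\quad v_g\in K_g^s\ \text{ for }g\ne*.
$$

The class $\mathcal H$ contains all representations of all types. Denote the coordinates by $z_{\rm ind}$, $z_{\rm tar}$ and $z_g$. The only target head is $z\mapsto z_{\rm tar}$.

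Let $[z_g]$ denote $z_g$ clipped to $[-\epsilon_g,\epsilon_g]$. Choose offsets $o_j\in[1/2,1]$ such that the $2t$ numbers $o_j\pm\epsilon_g$, for $j\in J_g$, are distinct. The class $\mathcal F$ consists of the heads

$$
z\mapsto o_j+[z_g]\quad(j\in J_g,\ g\ne*),\qquad\qquad z\mapsto o_j+\tilde v(z_{\rm ind})\,[z_*]\quad(j\in J_*,\ v\in K_*).
$$

Here $\tilde v:\mathbb R\to[-1,1]$ interpolates $i\mapsto v_i$ linearly and is constant beyond the endpoints. All heads are $2$-Lipschitz. Composed with a representation of type $s$, a head of group $g$ yields $o_j+\epsilon_gv(x)$ for some $v\in K_g^s$.

**Complexities.** Apply the finite class bound to each coordinate of $\mathcal H$. The first coordinate is the same for all $h$. The coordinates $z_{\rm tar}$ and $z_*$ each range over at most $2^D$ functions. Any other coordinate $z_g$ ranges over at most $2^{30r_g}$ functions bounded by $\epsilon_g$. By (8) and Cauchy–Schwarz,

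$$
\sqrt N\,\mathfrak G_N(\mathcal H)\le c\sqrt D+c\sum_{g\ne*}\epsilon_g\big(\sqrt D+\sqrt{n|J_g|}\big)\le c\sqrt D+c\sqrt{\Lambda_n\tilde A}\le c\sqrt A.
$$

Each source head is the sum of a constant in $[0,1]$, a combination of the fixed functions $[z_g]$, $g\ne*$, with coefficients in $\{0,1\}$, and a function bounded by $\epsilon_*$. Hence

$$
\mathfrak G_n(\mathcal F)\le n^{-1/2}\Big(1+\sum_{g\ne*}\epsilon_g\Big)+\epsilon_*\le c\sqrt{B/n}.
$$

Finally, $C(\mathcal F_0)=0$.

**The problems.** A problem is specified by a type $s$, a representation $h^*$ of that type, and a word of $K_*$ for each $j\in J_*$. The head $f_j^*$ is the one indexed by $j$ and, if $j\in J_*$, by that word. For $j\in J_g$, write $f_j^*(h^*(x))=o_j+\epsilon_gv_j^*(x)$. Task $j$ has the label

$$
y=o_j+(\epsilon_g+\sigma_j)v_j^*(x),\qquad\sigma_j=\sqrt{L_j}/2\le1/4.
$$

The values $o_j\pm\epsilon_g$ differ from each other and from $0$, $\pi/2$ and $\pi$. So one kernel generates the labels of all tasks, including the target.

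**Source risks.** Fix $j\in J_g$ and a predictor $o+\epsilon_{g'}v(x)$ from the class. Its error is $o-o_j+Y$, where $Y=\epsilon_{g'}v(x)-(\epsilon_g+\sigma_j)v_j^*(x)$. The variable $Y$ is symmetric and $|Y|\le3/4<\pi/4$. Thus

$$
\mathbb E\cos\big(2(o-o_j)+2Y\big)=\cos\big(2(o-o_j)\big)\,\mathbb E\cos2Y\le\mathbb E\cos2Y,
$$

and the risk is at least $\mathbb E\sin^2Y$. There are two cases.

- If $g'\ne g$, the signs $\chi_g$ and $\chi_{g'}$ are independent. Then $\mathbb E\cos2Y=\cos(2\epsilon_{g'})\cos(2\epsilon_g+2\sigma_j)$, and the risk is at least $\sin^2(\sigma_j+\epsilon_g)$.
- If $g'=g$, then $|Y|=\sigma_j$ where the two words agree, and $|Y|=\sigma_j+2\epsilon_g$ elsewhere. If the representation has a type other than $s$, the words disagree on at least a $1/30$ fraction of the inputs.

It follows that $(f_j^*,h^*)$ is optimal and $L_j^*=\sin^2\sigma_j\le L_j$. Moreover, every $h$ of the wrong type satisfies

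$$
\mathcal E_j(h)\ge\frac{\sin^2(\sigma_j+\epsilon_g)-\sin^2\sigma_j}{30}=\frac{\sin\epsilon_g\,\sin(2\sigma_j+\epsilon_g)}{30}\ge\kappa\big(\sqrt{L_j}\,\beta_j+\beta_j^2\big)\ge\kappa\phi_j(a_j) \tag{9}
$$

for an absolute constant $\kappa>0$.

A representation of the correct type has $\mathcal E_0(h)=0$. One of the wrong type has $\mathcal E_0(h)\le\Delta\le\omega(\mathcal E_1(h),\dots,\mathcal E_t(h))$, by Lemma 6 and (9). So $\omega$ is a transfer modulus, and Assumption 1 holds.

**The source data do not reveal the type.** Draw $s$ uniformly. Given $s$, draw all words that specify the problem independently and uniformly. Condition on the source inputs.

For $g\ne*$, the tasks of $J_g$ together read at most $n|J_g|\le r_g$ coordinates of one uniform word in $K_g^s$. Each task in $J_*$ reads at most $n\le r_*$ coordinates of its own uniform word in $K_*^s$. By Lemma 5, all coordinates read are independent uniform signs, whatever $s$ is.

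The source data are therefore independent of $s$ and of the target data, and they serve only as extra randomness. Lemma 6 gives an average excess risk of at least $\Delta/16$, so some problem attains this value. To finish, choose $\lambda$ so that $\Delta$ is at least half of its supremum over all shares. ∎

*Proof of Proposition 1.* Let $\mathcal X$ be a single point, $\mathcal H=\{0,\pi/2\}$ and $h^*=0$. Let $\mathcal F_0=\{z\mapsto z\}$ and $\mathcal F=\{z\mapsto z,\ z\mapsto z+\pi\}$. The two source heads always incur the same loss.

Tasks $0$ and $1$ have true head $z$ and label $0$. All other tasks have true head $z+\pi$ and a label that is uniform on $\{0,\pi/2\}$. All complexities are bounded by absolute constants, $L_0^*=L_1^*=0$, and $\omega(e)=e_1$ is a modulus. Theorem 1 then gives the stated bound.

The total source loss of $h=\pi/2$, minus that of $h^*$, equals $n+\Sigma$. Here $\Sigma$ is a sum of $n(t-1)\ge4n^2$ independent signs. Since $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(\Sigma^2>\mathbb E\Sigma^2/4)\ge3/16$. By symmetry, $\mathbb P(\Sigma<-n)\ge3/32$. On this event, ERM selects $h=\pi/2$, whose excess target risk is $1$. ∎

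## C Detailed comparison with Watkins et al. [2023]

**Assumptions.** Theorem 4 uses a subset of the assumptions behind their Theorem 2. It needs neither their bound on the predictions nor the common-kernel model. As in their statement, the target width may be taken to be that of $\mathcal F_0\circ\hat h$, since (6) is proved conditionally on $\hat h$. Theorem 1 also needs Lipschitz target heads, because the target takes part in (3). Our results concern their rate for smooth losses. We do not treat the abstract fixed-point form of their Theorem 1 for non-smooth losses.

**The minoration step.** The proof of their Theorem 16 applies Sudakov minoration in the form $\sqrt{\log\mathcal N(\alpha)}\le2\mathfrak G/\alpha$, with both the metric and the width normalized by the sample size. With these normalizations, the right side needs a further factor $\sqrt{nt}$. We do not use that step, and our comparisons are with their rate as stated.

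**The coefficient of $\varepsilon$.** Their bound has $\varepsilon$ where ours has $2\varepsilon$. The second stage is a learning problem with optimal risk $L_0^*+\mathcal E_0(\hat h)$, so (6) produces $\varepsilon+c\sqrt{\varepsilon B_0'/m}$. We absorb the cross term into the factor $2$. The proof of their Theorem 14 avoids this term by applying the source-stage guarantee to the target task, for which $\hat h$ is not an empirical minimizer.
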